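# Optimal Bayes Sample Complexity of Monte Carlo Tree Search in Random Game Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many noisy rollouts are needed to find the best move in a minimax tree with independent random leaf means. When each move leads to a $b$-ary subtree of height $d$ and the error probability is $\delta$, the answer is $\Theta(R^d+\lambda^{2d}/\delta)$. Here $R<b$ is Pearl's branching factor of noiseless alpha-beta search and $\lambda=b/R$. Since $\lambda^2<R$, noise costs only a constant factor at any fixed confidence, although the gaps between the moves are exponentially small. Earlier guarantees known to us are at least the number of leaves. Our algorithm is also $(\varepsilon,\delta)$-correct on every instance. The analysis carries the gap integration technique of Bayesian bandits over to trees.

## 1 Introduction

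*Monte Carlo tree search (MCTS)* is a family of methods for choosing a move in a game from random *rollouts* (Kocsis and Szepesvári, 2006). In its standard statistical model (Teraoka et al., 2014; Kaufmann and Koolen, 2017; Huang et al., 2017), a *learner* knows a minimax tree but not the means of its leaves. It samples leaves one at a time and then recommends a move. The learner has to decide both which leaves to *skip* and how precisely to *estimate* the rest.

These two decisions have been studied separately. The classical model for skipping is a $b$-ary tree with i.i.d. leaf values that are observed exactly. There, the cost of alpha-beta search grows by a factor $R<b$ per level (Pearl, 1980, 1982), and this rate is optimal (Tarsi, 1983). Estimation has been studied through gap-dependent bandit bounds, which charge at least one rollout to every leaf. Kaufmann and Koolen (2017) raise the prospect of optimal stochastic pruning, and they test their algorithms on trees with i.i.d. leaf means. To our knowledge, the sample complexity of this model is open, including its exponential rate.

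The difficulty is that the values of the moves differ by about $\lambda^{-d}$, where $\lambda=b/R$. Estimating $R^d$ leaves to this accuracy takes more rollouts than there are leaves. We overcome this with an idea that Atsidakou et al. (2023) used for Bayes regret: bound the cost on a fixed instance by clipped gaps, and then integrate the gaps over the prior. Our results are:

1. The best move can be found with error probability $\delta$ using $O(R^d+\lambda^{2d}/\delta)$ rollouts in expectation. For fixed $\delta$, this lowers the rate from $2^d$ to $1.62^d$ when $b=2$, and from $10^d$ to $5.07^d$ when $b=10$.
2. Both terms are necessary. The first is necessary even without noise.
3. Our algorithm is $(\varepsilon,\delta)$-correct on every instance and does not need the prior for this. For fixed $\delta$ and $\varepsilon$ below the typical gap, its average cost is $\Theta(R^d+\lambda^d/\varepsilon)$, which is optimal among such algorithms.

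Section 2 defines the model and Section 3 gives the algorithm. Section 4 states the upper bounds. Section 5 states the lower bounds and discusses earlier work. All proofs are in Appendix A.

## 2 Setting

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on the branching number $b\ge2$ and the prior density $h$. The same convention applies to $O$ and $\Theta$.

The root of the tree is a MAX node. Its $b$ children are the *moves*. Each move is the top of a complete $b$-ary subtree of height $d\ge0$, and the levels alternate between MAX and MIN. Leaves have height $0$. The *value* $V_\ell$ of leaf $\ell$ is its mean $\theta_\ell\in[0,1]$. The value of any other node is the maximum or minimum of the values of its children. The best move is $A_*=\arg\max_aV_a$. The case $d=0$ is a $b$-armed bandit.

A rollout of leaf $\ell$ returns an independent $\mathrm{Ber}(\theta_\ell)$ sample. The learner adaptively draws $\tau$ rollouts and outputs a move $\hat A$. The leaf means are i.i.d. with density $h$. We assume that $h$ is bounded, and bounded away from zero on compact subsets of $(0,1)$. This covers all beta priors with parameters at least $1$. Probabilities and expectations include the draw of $\theta$ unless we fix it.

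We consider two objectives. The *Bayes sample complexity* is
$$\tau^*(d,\delta)=\inf\{\mathbb E[\tau]:\ \mathbb P(\hat A\ne A_*)\le\delta\},$$
where the infimum is over learners. A learner is *$(\varepsilon,\delta)$-correct* if $\mathbb P(V_{\hat A}<V_{A_*}-\varepsilon\mid\theta)\le\delta$ for every $\theta$. We also measure such learners by $\mathbb E[\tau]$.

Let $\xi\in(0,1)$ solve $\xi^b+\xi=1$, and define
$$R=\frac{\xi}{1-\xi},\qquad \lambda=\frac bR,\qquad \kappa=\lambda\sqrt R .$$

**Lemma 1.** *We have $R=\sum_{i=0}^{b-1}\xi^i=\xi^{1-b}$, $\ 1<\lambda<\sqrt R$, and $\sqrt b<\kappa<R$.*

## 3 Algorithm

Our algorithm, `NoisyScout`, compares the moves to a sequence of thresholds. For a threshold $t\in[0,1]$, the *margin* of a non-root node $v$ is $X_v=V_v-t$ if its parent is MAX, and $X_v=t-V_v$ otherwise. For an internal node $v$ with children $c$,
$$X_v=-\max_c X_c .$$
One child with a positive margin therefore determines the sign of $X_v$.

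At height $k$, we use the precision and failure probability
$$w_k=R^{-k/2},\qquad \eta_k=b^{-2k}/4 .$$
Estimating a leaf to precision $w_k$ takes about $R^k$ rollouts, which is also the cost of searching a subtree of height $k$.

### 3.1 Labeling Leaves

Nodes receive labels $\sigma_v\in\{-1,0,1\}$, where $0$ means undecided. A nonzero label is *$k$-valid* if $\sigma_vX_v>w_{k+1}$. A zero label is *$k$-valid* if $|X_v|<w_k$.

**`Label`$(S,k,\eta)$.** Start with $O=S$, a set of leaves. For $i=0,\dots,k$, while $O$ is nonempty:

1. Let $e_i=(w_i-w_{i+1})/2$ and $\eta^{(i)}=\frac\eta2(2R)^{i-k}$.
2. Estimate the margin of each $\ell\in O$ from $\lceil\log(2|O|/\eta^{(i)})/(2e_i^2)\rceil$ fresh rollouts.
3. If the estimate is at least $w_i-e_i$ in absolute value, label $\ell$ by its sign and remove it from $O$.

Leaves that remain in $O$ get label $0$.

### 3.2 Testing a Move

A *skeleton* of $v$ is a union of paths from $v$ to labeled leaves. Its internal labels are $\sigma_u=-\max_c\sigma_c$, where $c$ ranges over the children in the skeleton. We require that each internal node keeps either all $b$ children or a child with label $1$. To *prune* a skeleton, at each node that has a child with label $1$, keep only the first such child. Pruning changes no label.

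**`Search`$(v,\eta)$**, for $v$ of height $k$:

1. If $k=0$, let $S=\{v\}$ with label $0$. Otherwise call `Search`$(c,\eta_{k-1})$ on the children from left to right, until one gets label $1$. If one does, let $S$ consist of $v$ and the skeleton of that child. If none does, let $S$ consist of $v$ and all $b$ skeletons.
2. Relabel the leaves of $S$ using `Label`$(\cdot,k,\eta)$.
3. If a nonzero leaf label changed, *restart*: let $S$ be the full subtree of $v$, and label all its leaves using `Label`$(\cdot,k,\eta)$.
4. Prune $S$ and return it.

**`Test`$(a,t,w,\eta)$**, for a move $a$ and threshold $t$:

1. Run `Search`$(a,\eta w^2\eta_d)$.
2. Let $K$ be the least integer with $K\ge d$ and $w_K\le w$. Relabel the zero-labeled leaves of the skeleton using `Label`$(\cdot,K,\eta/2)$. Return the resulting $\sigma_a$.

The test is *right* if it returns $1$ and $V_a>t$, or $-1$ and $V_a<t$, or $0$ and $|V_a-t|<w$. Otherwise it *errs*.

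### 3.3 Choosing a Move

**`NoisyScout`$(\varepsilon,\delta)$.** Let $L_j=(3/4)^j$ and $\delta_j=\frac\delta2(\varepsilon/L_j)^3$. Start with $z=0$ and all moves active. In phases $j=0,1,\dots$, while $L_j>\varepsilon$ and at least two moves are active:

1. Draw $t$ uniformly from the middle third of $[z,z+L_j]$.
2. Run `Test`$(a,t,L_j/12,\delta_j/b)$ on each active move $a$.
3. If some test returned $1$, deactivate the moves whose tests returned $-1$ and set $z\gets z+L_j/4$.

Output any active move.

## 4 Sample Complexity Upper Bounds

We first bound the cost of one test and then that of the whole algorithm.

### 4.1 Single Threshold

Let $t_*\in(0,1)$ be the threshold at which a leaf has $\mathbb P(X_\ell\le0)=\xi$. It depends on $d$ only through its parity. Let $W(t)$ count the rollouts that `Test`$(a,t,w,\eta)$ draws in the calls of `Search` strictly below $a$. These calls do not depend on $w$ or $\eta$.

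**Theorem 2.** *There is $\beta=\beta(b)>0$ such that the following hold for all $t\in[0,1]$, $w\in(0,1]$, and $\eta\in(0,1/2]$.*

*(a) On every instance, the test errs with probability at most $\eta$.*

*(b) $\mathbb E[W(t)]\lesssim R^d(1+\lambda^d|t-t_*|)^{-\beta}$, and $\mathbb E[W(t)\mathbf 1_E]\lesssim R^d\,\mathbb P(E)^\beta$ for every event $E$.*

*(c) The expected number of all other rollouts in the test is*
$$\lesssim\kappa^d\Big(d+\log\frac1{w\eta}\Big)+\frac{\lambda^d}{w}\log\frac1\eta .$$

We prove this in Appendix A.4. The first bound in (b) makes the early phases of `NoisyScout` cheap. The second controls the late phases, which are rarely reached.

### 4.2 Best Move

**Theorem 3.** *For all $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$, `NoisyScout`$(\varepsilon,\delta)$ is $(\varepsilon,\delta)$-correct. Moreover, $\mathbb P(\hat A\ne A_*)\lesssim\lambda^d\varepsilon$ and*
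$$\mathbb E[\tau]\lesssim R^d+\Big(\frac{\lambda^d}{\varepsilon}+d\kappa^d\Big)\log\frac1\delta .$$

We prove this in Appendix A.5. Note that $d\kappa^d\lesssim R^d$ by Lemma 1. Running `NoisyScout`$(c\delta\lambda^{-d},1/2)$ with a small constant $c$ therefore gives our main upper bound.

**Corollary 4.** *For all $d\ge0$ and $\delta\in(0,1)$, $\ \tau^*(d,\delta)\lesssim R^d+\lambda^{2d}/\delta$.*

The first term pays for search and the second for near ties between moves. The first dominates unless $\delta<(\lambda^2/R)^d$, which is exponentially small in $d$.

## 5 Comparison to Prior Works

### 5.1 Matching Lower Bound

**Theorem 5.** *There is $c=c(b,h)>0$ such that the following hold for all $d\ge0$.*

*(a) Every learner has $\mathbb E[\tau]\gtrsim(\mathbb P(\hat A=A_*)-1/b)R^d$, even if a rollout reveals the leaf mean exactly.*

*(b) If $\delta\le c$, then $\tau^*(d,\delta)\gtrsim R^d+\lambda^{2d}/\delta$.*

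*(c) If $\delta\le1/8$ and $0<\varepsilon\le c\lambda^{-d}$, then every $(\varepsilon,\delta)$-correct learner has $\mathbb E[\tau]\gtrsim R^d+\lambda^d\varepsilon^{-1}\log(1/\delta)$.*

We prove this in Appendix A.6. Together with Corollary 4, part (b) gives
$$\tau^*(d,\delta)=\Theta\big(R^d+\lambda^{2d}/\delta\big)\qquad\text{for all }d\ge0\text{ and }\delta\le c .$$
Part (c) matches Theorem 3 whenever $d\log(1/\delta)\lesssim(R/\kappa)^d$. This includes every fixed $\delta\le1/8$, and fails only when $\delta$ is doubly exponentially small in $d$.

### 5.2 Prior Upper Bounds

Kaufmann and Koolen (2017) improve on Teraoka et al. (2014) with a high-probability bound whose leading term is
$$8\sum_\ell\max\{\Delta_\ell,\Delta_*,\varepsilon\}^{-2}\log(b^{d+1}/\delta),$$
where $\Delta_\ell,\Delta_*\le1$ are gaps of the instance. Huang et al. (2017) have a similar bound with refined gaps. These sums are at least $b^{d+1}$ on every instance, which exceeds $R^d$ by a factor of order $\lambda^d$. Li et al. (2026) study fixed budgets in maximin trees, and Chen and Chen (2026) add a second, cheaper oracle. Both give instance-dependent results for models different from ours.

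The Bayesian objective for $d=0$ was studied by Jang et al. (2024). Its $\Theta(1/\delta)$ rate is established in *The Shape of Sample Complexity in Bayesian Best-Arm Identification* (2026), by an elimination algorithm that relaxes its confidence over time. Our schedule $\delta_j$ does the same, and we claim nothing new for $d=0$.

### 5.3 Technical Novelty

From Atsidakou et al. (2023), who build on Lai (1987), we take the plan of bounding the cost on a fixed instance and then integrating a clipped gap. Used directly, this plan does not beat $b^d$. A leaf whose gap is clipped at $w$ costs about $\mathbb E[\max\{|X_\ell|,w\}^{-2}]\asymp1/w$. With $w=\lambda^{-d}$ and $R^d$ inspected leaves, the total is $R^d\lambda^d=b^d$.

Our change is to make the clipping level depend on the height. A leaf is refined further only while no sibling along its path settles the comparison. Integration then shows that refinement in a subtree of height $k$ costs about $\lambda^k/w_k=\kappa^k$, which is exponentially less than $R^k$. The subtree remains undecided with probability $O(\lambda^kw_k)$. This is summable in $k$, so the search keeps its noiseless growth rate. Both facts come from $\lambda^2<R$, a strict case of the inequality between influence and query cost of O'Donnell and Servedio (2007).

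Several other ingredients are known. Threshold tests and the recursion for the distribution of values are due to Pearl (1980), and the scale $\lambda^{-d}$ appears in Ali Khan et al. (2005). Bisection over thresholds is standard in game search (Plaat et al., 1996). Raising the confidence with the height, and rechecking a certificate, are familiar from noisy decision trees (Feige et al., 1994; Kenyon and King, 1994). Theorem 5(a) uses the hybrid argument of O'Donnell et al. (2005).

## 6 Conclusions

We found the order of the Bayes sample complexity of best-move identification in Pearl's model with noisy leaves. At any fixed confidence, it is the same as the order of noiseless search.

The results have limits. The constants depend on $b$ and $h$ and are not optimized, and we have not run experiments. For $(\varepsilon,\delta)$-correct learners, we do not claim tightness when $\varepsilon\gg\lambda^{-d}$ or when $\delta$ is doubly exponentially small. Finally, the analysis relies on independent leaf means, whereas nearby positions in real games are correlated.

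## References

- T. Ali Khan, L. Devroye, and R. Neininger. A limit law for the root value of minimax trees. *Electron. Commun. Probab.*, 2005.
- A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.
- P. Chen and X. Chen. Two-fidelity best-action identification for stochastic minimax tree. arXiv:2606.01708, 2026.
- U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- R. Huang, M. Ajallooeian, C. Szepesvári, and M. Müller. Structured best arm identification with fixed confidence. *ALT*, 2017.
- K. Jang, J. Komiyama, and K. Yamazaki. Fixed confidence best arm identification in the Bayesian setting. *NeurIPS*, 2024.
- E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- E. Kaufmann and W. Koolen. Monte-Carlo tree search by best arm identification. *NeurIPS*, 2017.
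- C. Kenyon and V. King. On Boolean decision trees with faulty nodes. *Random Struct. Algorithms*, 1994.
- L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 1987.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Y. Li, T. Nguyen, and K.-S. Jun. ε-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324, 2026.
- R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.
- R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 2007.
- J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. *Artif. Intell.*, 1980.
- J. Pearl. The solution for the branching factor of the alpha-beta pruning algorithm and its optimality. *Commun. ACM*, 1982.
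- A. Plaat, J. Schaeffer, W. Pijls, and A. de Bruin. Best-first fixed-depth minimax algorithms. *Artif. Intell.*, 1996.
- M. Tarsi. Optimal search on some game trees. *J. ACM*, 1983.
- K. Teraoka, K. Hatano, and E. Takimoto. Efficient sampling method for Monte Carlo tree search problem. *IEICE Trans. Inf. Syst.*, 2014.
- *The Shape of Sample Complexity in Bayesian Best-Arm Identification.* arXiv:2612.24843, 2026.

## A Proofs

Appendix A.2 works on a fixed instance, and Appendix A.3 studies the random margins. They are combined in Appendices A.4 and A.5. Throughout, $\nu=\kappa/R=\lambda/\sqrt R<1$.

### A.1 Proof of Lemma 1

Since $1-\xi^b=\xi$, we have $\sum_{i<b}\xi^i=\xi/(1-\xi)=\xi^{1-b}$. The sum is less than $b$, so $\lambda>1$. The strict AM-GM inequality gives
$$R>b\,\xi^{(b-1)/2}=b/\sqrt R=\lambda\sqrt R=\kappa .$$
Hence $\lambda<\sqrt R$. Finally, $\sqrt b=\sqrt{\lambda R}<\kappa$. ∎

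### A.2 Bounds on a Fixed Instance

Fix $\theta$ and $t$.

**Lemma 6.** *Let $\eta\le1/2$. With probability at least $1-\eta$, all labels from `Label`$(S,k,\eta)$ are $k$-valid. The number of rollouts is always $\lesssim R^k|S|\log(2|S|/\eta)$. Its mean is*
$$\lesssim\sum_{i=0}^kR^in_i\Big(\log\frac{2n_i}\eta+k-i\Big),\qquad n_i=|\{\ell\in S:|X_\ell|<w_{i-1}\}|,\tag{1}$$
*where terms with $n_i=0$ are zero.*

*Proof.* Call round $i$ *accurate* if all its estimation errors are below $e_i$. By Hoeffding's inequality, this fails with probability at most $\eta^{(i)}$, and $\sum_i\eta^{(i)}\le\eta$. In an accurate round, a leaf that gets labeled has $\sigma_\ell X_\ell>w_i-2e_i=w_{i+1}$, and a leaf that stays in $O$ has $|X_\ell|<w_i$. This proves validity.

Let $f_i(n)=R^in(\log(2n/\eta)+k-i)$. Round $i$ costs $\lesssim f_i(|O|)$, and $|O|\le|S|$ gives the deterministic bound.

Up to and including the first inaccurate round, $|O|\le n_i$ in round $i$. This holds for $i=0$ because $w_{-1}>1$. Round $j$ is the first inaccurate one with probability at most $R^{j-k}$. In that event, the later rounds cost $\lesssim\sum_{i>j}f_i(n_j)\lesssim R^{k-j}f_j(n_j)$. Summing over $j$ proves (1). ∎

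Call a leaf $\ell$ below $v$ *exposed in $v$* if the following holds. For each node $u\ne v$ on the path from $\ell$ to $v$, every sibling of $u$ has margin less than $w_i$, where $i$ is the height of $u$. A leaf is exposed in itself. Let $Z_v(x)$ count the leaves that are exposed in $v$ and have $|X_\ell|<x$.

**Lemma 7.** *Let $v$ have height $k$.*

*(a) If the leaf labels of a skeleton are $j$-valid, then all its labels are. We then call the skeleton $j$-valid.*

*(b) Changing only zero leaf labels preserves the skeleton property and all nonzero labels.*

*(c) In a pruned $k$-valid skeleton of $v$, every zero-labeled leaf is exposed in $v$.*

*(d) `Search`$(v,\eta)$ always returns a pruned skeleton. It is $k$-valid with probability at least $1-2\eta$.*

*Proof.* We prove (a) by induction on the height of $u$. If $\sigma_u=-1$, some child has margin above $w_{j+1}$. If $\sigma_u=1$, all $b$ children are kept and have margins below $-w_{j+1}$. If $\sigma_u=0$, all children are kept, all have margins below $w_j$, and one has margin above $-w_j$. In each case, $X_u=-\max_cX_c$ shows that $\sigma_u$ is valid.

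Part (b) also follows by induction. A label $-1$ rests on one child with label $1$, and a label $1$ rests on $b$ children with label $-1$.

For (c), a nonzero node of a pruned skeleton has only nonzero children. So all ancestors of a zero leaf have label $0$. All siblings along its path are then kept and have labels at most $0$. By (a), their margins are below $w_k$, which is at most $w_i$ for $i\le k$.

For (d), $S$ is a skeleton after step 3, by (b) or because it is the full subtree. Apply Lemma 6 to the at most two calls of `Label` at $v$. ∎

### A.3 Integrating the Margins

Now $\theta$ is random. For a node $v$ of height $k$, let $q_k=q_k(t)=\mathbb P(X_v\le0)$ and
$$p_k=\min\{1,\ \mathbb P(X_v<w_k)+2\eta_k\}.$$
By Lemma 7, `Search`$(v,\eta_k)$ gives $\sigma_v\ne1$ with probability at most $p_k$. Values have no atoms, so $q_{k+1}=g(q_k)$ with $g(x)=1-x^b$. We use this recursion to define $q_k$ for all $k$. Let
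$$r(p)=\sum_{i=0}^{b-1}p^i,\qquad s(p)=bp^{b-1}.$$
Then $r(\xi)=R$, $s(\xi)=\lambda$, and $s\le r\le b$ on $[0,1]$.

Fix $\mu\in(\sqrt b,\kappa)$ and $\alpha=\sqrt{\lambda/R}<1$, so that $\alpha R=\lambda/\alpha=\sqrt b$. By continuity, we can choose a small $\gamma=\gamma(b)>0$ with
$$s(\xi-\gamma)>1,\quad b\,s(\gamma)\le1,\quad b\,r(\gamma)\le\mu^2,\quad \alpha\, r(\xi+2\gamma)\le\mu,\quad s(\xi+2\gamma)\le\alpha\mu.\tag{2}$$
Let $k_*=k_*(t)$ be the first $k$ with $|q_k-\xi|>\gamma$, or $\infty$ if there is none.

**Lemma 8.** *The following hold uniformly in $t\in[0,1]$.*

*(a) $|t-t_*|\lesssim\lambda^{-k_*}$.*

*(b) The value of a node of height $k$ has density $\lesssim\lambda^k$.*

*(c) There is a constant $m$ such that $p_k\le\xi+2\gamma$ for $m\le k<k_*$, and $\min\{p_k,p_{k+1}\}\le\gamma$ for $k\ge k_*+m$.*

*(d) For $j\le k\le d$,*
$$\prod_{i=j}^{k-1}s(p_i)\lesssim\lambda^{k-j},\qquad\prod_{i=j}^{k-1}r(p_i)\lesssim R^{k-j}\,\nu^{(k-\max\{j,k_*\})_+}.$$

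*Proof.* We first describe the sequence $q_k$.

**Case 1: Heights $k<k_*$.** By the mean value theorem, $|q_{k+1}-\xi|=s(x_k)|q_k-\xi|$ for some $x_k$ between $q_k$ and $\xi$. By (2), these distances grow geometrically, so $\sum_{k<k_*}|q_k-\xi|\lesssim1$. Hence any product of $n$ consecutive factors $s(x_k)$ or $s(q_k)$ in this range is within a constant factor of $\lambda^n$. In particular, $|q_0-\xi|\lesssim\lambda^{-k_*}$. This proves (a), because $q_0(t)$ is monotone and $h$ is bounded below near $t_*$.

**Case 2: Heights $k\ge k_*$.** The map $\psi=g\circ g$ is increasing. Its derivative $b^2(x-x^{b+1})^{b-1}$ strictly increases and then strictly decreases. By Rolle's theorem, the only fixed points of $\psi$ are $0$, $\xi$, and $1$. Since $\psi'(\xi)=\lambda^2>1$, we have $\psi(x)<x$ on $(0,\xi)$ and $\psi(x)>x$ on $(\xi,1)$. The iterates of $\psi$ thus tend uniformly to $0$ on $[0,\xi-\gamma]$ and to $1$ on $[\xi+\gamma,1]$. As $g$ swaps $0$ and $1$, there is a constant $m$ with $\min\{q_k,q_{k+1}\}\le\gamma/2$ for all $k\ge k_*+m$.

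We now bound products by splitting them into three ranges. Case 1 handles $i<k_*$. Each of the next $m$ factors is at most $b$. The remaining factors are paired, and (2) gives $s(q_i)s(q_{i+1})\le1$. Therefore
$$\prod_{i<k}s(q_i)\lesssim\lambda^k.\tag{3}$$
The left side is the absolute derivative of the $k$-th iterate of $g$ at $q_0$. Since $h$ is bounded, $q_k(t)$ is $O(\lambda^k)$-Lipschitz. This proves (b).

It follows that $q_k\le p_k\le q_k+C\lambda^kw_k+2\eta_k\le q_k+C'\nu^k$. Enlarging $m$ gives (c), and we also get $\sum_{k<k_*}|p_k-\xi|\lesssim1$. The same split into three ranges proves (d). In the last range, $s(p_i)s(p_{i+1})\le1$ and $r(p_i)r(p_{i+1})\le\mu^2\le(R\nu)^2$. ∎

**Lemma 9.** *For $v$ of height $k$ and $x>0$,*
$$\mathbb E[Z_v(x)]\lesssim\lambda^kx,\qquad\mathbb E[Z_v(x)^2]\lesssim\lambda^kx+(\lambda^kx)^2 .$$

*Proof.* Denote the two moments by $z_k$ and $y_k$. Then $z_0=y_0\lesssim x$. At height $k+1$,
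$$Z_v(x)=\sum_cZ_c(x)\prod_{c'\ne c}\mathbf 1\{X_{c'}<w_k\}.$$
The subtrees of the children are independent, so $z_{k+1}\le s(p_k)z_k$ and $y_{k+1}\le s(p_k)y_k+b^2z_k^2$. By Lemma 8(d), $z_k\lesssim\lambda^kx$ and $y_k\lesssim\lambda^kx+\sum_{i<k}\lambda^{k-i}(\lambda^ix)^2$. The last sum is geometric. ∎

### A.4 Proof of Theorem 2

For (a), the search returns a $d$-valid skeleton with probability at least $1-\eta/2$. Its nonzero labels are then also $K$-valid. The new leaf labels are $K$-valid with probability at least $1-\eta/2$. Lemma 7(a,b) and $w_K\le w$ give the claim.

For the cost, give each node its own independent supply of rollouts. Then the run of `Search` at a node is defined whether or not it is called. Runs in disjoint subtrees are independent when $\theta$ is drawn from the prior.

Call a node $v$ of height $k$ *clean* if all its children return $(k-1)$-valid skeletons and the labels from its step 2 are $k$-valid. If its failure parameter is at most $\eta_k$, then
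$$\mathbb P(v\text{ is not clean}\mid\theta)\lesssim b^{-2k}.\tag{4}$$
A clean node does not restart, because an inherited nonzero label has $\sigma_\ell X_\ell>w_k$ and is then the only $k$-valid label for $\ell$.

**Step 1: Weight of the skeleton.** For $v$ of height $k<d$, let
$$\Phi_v=\sum_\ell\max\{|X_\ell|,w_{k+1}\}^{-2}\le b^{2k+1},$$
where the sum is over the leaves of the returned skeleton. We claim that $\mathbb E[\Phi_v]\lesssim\kappa^k$. Define
$$\phi_k^+=\mathbb E[\Phi_v\mathbf 1\{\sigma_v=1\}],\qquad\phi_k^-=\mathbb E[\Phi_v\mathbf 1\{\sigma_v\ne1\}].$$

Consider $v$ of height $k+1$. By (4), the event that $v$ is not clean contributes $O(1)$ to $\mathbb E[\Phi_v]$. If $v$ is clean, all its leaves are inherited from its children. The weight of such a leaf grows only if $|X_\ell|<w_{k+1}$. That leaf had label $0$, so it is exposed in its child by Lemma 7(c). By Lemma 9, the expected total growth is at most
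$$R^{k+2}\sum_c\mathbb E[Z_c(w_{k+1})]\lesssim\kappa^k .$$

It remains to bound the inherited weight. If some child has label $1$, only the first such child is kept. By independence, this event contributes at most $r(p_k)\phi_k^+$, and a clean $v$ then has label $-1$. If no child has label $1$, all are kept, and this event contributes at most $s(p_k)\phi_k^-$. Since $\alpha<1$ and $s\le r$,
$$\phi_{k+1}^++\alpha\phi_{k+1}^-\le\alpha\,r(p_k)\phi_k^++s(p_k)\phi_k^-+C\kappa^k,\tag{5}$$
$$\phi_{k+1}^++\phi_{k+1}^-\le r(p_k)(\phi_k^++\phi_k^-)+C\kappa^k.\tag{6}$$

Now apply (2) and Lemma 8(c). For $m\le k<k_*$, the right side of (5) is at most $\mu(\phi_k^++\alpha\phi_k^-)+C\kappa^k$. For $k\ge k_*+m$, two consecutive multipliers in (6) have product at most $\mu^2$. At the at most $2m$ other heights, the multiplier in (6) is at most $b$. The left sides of (5) and (6) are within a factor $1/\alpha$ of each other, and we switch between them at most twice. Since $\mu<\kappa$, the claim follows.

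**Step 2: Cost at one node.** Let $Y_v$ count the rollouts in steps 2 and 3 of `Search`$(v,\eta)$, where $v$ has height $k\le d$ and $\eta\le\eta_k$. For every leaf,
$$\sum_{i=0}^kR^i\,\mathbf 1\{|X_\ell|<w_{i-1}\}\lesssim\max\{|X_\ell|,w_k\}^{-2}.$$
So by (1), for $k\ge1$, the conditional mean cost of step 2 is $\lesssim(k+\log(1/\eta))\sum_c\Phi_c$. A restart costs $\lesssim b^{2k}(k+\log(1/\eta))$, and (4) bounds its probability. Hence
$$\mathbb E[Y_v]\lesssim(k+\log(1/\eta))\,\kappa^k.\tag{7}$$
For $k=0$, (7) is immediate. When $\eta=\eta_k$, we get $\mathbb E[Y_v]\lesssim(k+1)\kappa^k$, and always $Y_v\lesssim b^{3k}$.

**Step 3: Proof of (b).** Let $N_k$ count the nodes of height $k$ at which `Search` is called. A node is called exactly when no left sibling along its path to $a$ has label $1$. This event is independent of the node's own run, and $\mathbb E[N_k]\le\prod_{i=k}^{d-1}r(p_i)$. By Lemma 8(d) and (7), the expected cost at height $k<d$ is
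$$\lesssim R^d(k+1)\,\nu^{\,k+(d-\max\{k,k_*\})_+}\le R^d(k+1)\,\nu^{\max\{k,\,(d-k_*)_+\}}.\tag{8}$$
Bounding the maximum below by the average and summing gives $\mathbb E[W(t)]\lesssim R^d\nu^{(d-k_*)_+/2}$. By Lemma 8(a), $1+\lambda^d|t-t_*|\lesssim\lambda^{(d-k_*)_+}$. The first bound in (b) follows for small $\beta$.

For the second bound, consider the number of calls at leaves in a search from height $k$. Its mean is $\lesssim R^k$ by Lemma 8(d). The count from height $k+1$ is at most a sum of $b$ independent copies. The second moments $M_k$ therefore satisfy $M_{k+1}\le bM_k+CR^{2k}$. Since $b<R^2$, we get $\mathbb E[N_0^2]\lesssim R^{2d}$.

Fix an integer $j\ge0$. Since $N_k\le N_0$, heights below $j$ always cost $\lesssim b^{3j}N_0$. By (8), the other heights cost $\lesssim R^d\nu^{j/2}$ in expectation. By the Cauchy-Schwarz inequality,
$$\mathbb E[W(t)\mathbf 1_E]\lesssim R^d\big(b^{3j}\sqrt{\mathbb P(E)}+\nu^{j/2}\big).$$
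For $\mathbb P(E)>0$, take $j=\lfloor\frac1{12}\log_b(1/\mathbb P(E))\rfloor$ and decrease $\beta$ if needed.

**Step 4: Proof of (c).** By (7), $\mathbb E[Y_a]\lesssim\kappa^d(d+\log\frac1{w\eta})$. Only the last call of `Label` remains.

The skeleton is invalid with probability at most $\eta w^2b^{-2d}$. The call always costs $\lesssim R^Kb^d(d+\log(1/\eta))$, and $R^K\lesssim R^d+w^{-2}$. So this event contributes $\lesssim d+\log(1/\eta)$.

If the skeleton is valid, Lemma 7(c) shows that the counts in (1) satisfy $n_i\le Z_a(\min\{w_{i-1},w_d\})$. Since $\lambda^dw_d\le1$, Lemma 9 bounds the second moment of the right side by $C\lambda^dw_i$. Using $n\log(2n)\lesssim n^2$, this event contributes
$$\lesssim\lambda^d\sum_{i=0}^KR^{i/2}\Big(\log\frac1\eta+K-i\Big)\lesssim\lambda^dR^{K/2}\log\frac1\eta\lesssim\Big(\kappa^d+\frac{\lambda^d}w\Big)\log\frac1\eta .\qquad∎$$

### A.5 Proof of Theorem 3

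Let $J$ be the least integer with $L_J\le\varepsilon$. Only phases $j<J$ are run, and their intervals $[z,z+L_j]$ are always nested.

Until a test errs, every best move is active and every active move has its value in the current interval. To see this, consider phase $j$ with all tests right. If one returns $1$, a deactivated move is below $t$ and so is not best. Every remaining move then has value above $t-L_j/12\ge z+L_j/4$. If none returns $1$, all active values are below $t+L_j/12\le z+3L_j/4$.

**Correctness.** On every instance, some test in phase $j$ errs with probability at most $\delta_j$, and $\sum_{j<J}\delta_j\le\frac\delta2\cdot\frac{64}{37}<\delta$. If no test errs, the output is within $L_J\le\varepsilon$ of the best value.

Let $\Delta_{\min}=\min_{a\ne a'}|V_a-V_{a'}|$. By independence and Lemma 8(b),
$$\mathbb P(\Delta_{\min}\le x)\lesssim\lambda^dx.\tag{9}$$
If $\hat A\ne A_*$, then either no test errs and $\Delta_{\min}\le\varepsilon$, or the first error is in some phase $j$ and $\Delta_{\min}\le L_j$. Thus
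$$\mathbb P(\hat A\ne A_*)\lesssim\lambda^d\varepsilon+\sum_{j<J}\delta_j\lambda^dL_j\lesssim\lambda^d\varepsilon .$$

**Cost of a phase.** Fix $j<J$. Let $T_j(a,t)$ be the mean cost, given $\theta$, of testing $a$ at threshold $t$ in phase $j$. It depends only on the leaves below $a$. Let $I$ be the first phase before $j$ in which a test errs, with $I=j$ if there is none. Then $\mathbb P(I=i\mid\theta)\le(L_j/L_i)^3$ for all $i\le j$.

If $a$ is tested in phase $j$, then $t$, $V_a$, and some other $V_{a'}$ all lie in the interval of phase $I$. Given $\theta$ and the past, $t$ has density at most $3/L_j$. The mean cost of phase $j$ given $\theta$ is therefore at most
$$\sum_{i\le j}\Big(\frac{L_j}{L_i}\Big)^3\frac3{L_j}\sum_{a\ne a'}\int_0^1T_j(a,t)\,\mathbf 1\{|V_a-t|\le L_i\}\,\mathbf 1\{|V_{a'}-t|\le L_i\}\,dt.\tag{10}$$

Let $\pi_L$ be the measure on $[0,1]$ with density $\mathbb P(|V_a-t|\le L)/L$. Its mass is at most $2$ and its density is at most $1/L$. Define
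$$H(L)=\int\mathbb E\big[W(t)\mathbf 1\{|V_a-t|\le L\}\big]\,\pi_L(dt),$$
and let $D_j$ be the bound of Theorem 2(c) for phase $j$. Different moves are independent, so the expectation of (10) is $\lesssim\sum_{i\le j}(L_j/L_i)^2(H(L_i)+D_j)$. Summing over $j$ gives
$$\mathbb E[\tau]\lesssim\sum_{i\ge0}H(L_i)+\sum_{j<J}D_j.\tag{11}$$
To bound $H(L)$, let $u=\lambda^dL$.

**Case 1: Short intervals, $u\le1$.** By Lemma 8(b), $\mathbb P(|V_a-t|\le L)\lesssim u$. The second bound in Theorem 2(b) gives $H(L)\lesssim R^du^\beta$.

**Case 2: Long intervals, $u>1$.** The thresholds with $|t-t_*|\le\sqrt u\,\lambda^{-d}$ have $\pi_L$-measure at most $2u^{-1/2}$. The first bound in Theorem 2(b) gives $H(L)\lesssim R^d(u^{-1/2}+u^{-\beta/2})$.

The lengths $L_i$ are geometric, so the first sum in (11) is $\lesssim R^d$.

For the second sum, note that $\log(b/\delta_j)\lesssim\log(1/\delta)+J-j$. Hence
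$$\sum_{j<J}D_j\lesssim\kappa^dJ\Big(d+J+\log\frac1\delta\Big)+\frac{\lambda^d}\varepsilon\log\frac1\delta .$$
Let $y=\max\{1,R^{-d/2}/\varepsilon\}$. Then $J\lesssim1+d+\log y$, so $J\lesssim d+y$ and $J(d+J)\lesssim d^2+y$. We also have $\kappa^dy\le d\kappa^d+\lambda^d/\varepsilon$ and $d^2\kappa^d\lesssim R^d$. Substituting these bounds into (11) proves the theorem. ∎

### A.6 Proof of Theorem 5

We may assume that $\mathbb E[\tau]<\infty$.

**Step 1: The search term.** Resample one leaf below move $a$ from the prior. The best move changes only if $V_a$ crosses $t=\max_{a'\ne a}V_{a'}$, which is independent of the subtree of $a$. This requires every sibling on the path from the leaf to $a$ to have margin at most $0$. By (3), the probability is at most
$$\sup_t\prod_{k<d}q_k(t)^{b-1}=b^{-d}\sup_t\prod_{k<d}s(q_k(t))\le CR^{-d}.\tag{12}$$

Now reveal $\theta_\ell$ at the first query of $\ell$, so that the learner can simulate its rollouts. Fix its internal randomness. Let $N\le\tau$ be the number of distinct queried leaves, and let $\theta'$ be an independent copy of $\theta$. Let $U^i$ agree with $\theta'$ on the first $\min\{i,N\}$ queried leaves and with $\theta$ elsewhere.

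The first $i-1$ answers determine whether $N\ge i$ and which leaf is next. Given these answers, $U^{i-1}$ has the prior law, and $U^i$ is obtained by resampling that leaf. By (12),
$$\mathbb P\big(A_*(\theta)\ne A_*(U^N)\big)\le CR^{-d}\sum_{i\ge1}\mathbb P(N\ge i)\le CR^{-d}\,\mathbb E[\tau].$$
Given all answers, $U^N$ still has the prior law. So $\mathbb P(\hat A=A_*(U^N))=1/b$, and (a) follows.

Part (a) gives the $R^d$ term in (b). It also gives that term in (c), because (9) implies $\mathbb P(\hat A\ne A_*)\le\delta+C\lambda^d\varepsilon\le1/4$ when $c$ is small.

**Step 2: Near ties.** Let $\omega=c_0\lambda^{-d}$. By Lemma 8(b), we can fix a constant $c_0>0$ such that $[t_*-2c_0,t_*+2c_0]\subset(0,1)$ and
$$q_k(t_*\pm2\omega)\ge\xi(1-\lambda^{k-d}/2)\qquad\text{for all }k<d.$$
Let $h_{\min}>0$ be a lower bound on $h$ over that interval.

Call a leaf $\ell$ below move $1$ *pivotal* if every sibling on its path to that move has margin below $-2\omega$ at threshold $t_*$. This event does not involve $\theta_\ell$. Its probability is at least
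$$\xi^{(b-1)d}\prod_{k<d}(1-\lambda^{k-d}/2)^{b-1}\gtrsim R^{-d}.$$
If $\ell$ is pivotal and $|\theta_\ell-t_*|\le2\omega$, then $V_1=\theta_\ell$. Leaf means are almost surely distinct, so this happens for at most one leaf. It follows that $\mathbb P(|V_1-t_*|\le\omega)\gtrsim b^dR^{-d}\omega\gtrsim1$.

Let $M=\max_{a\ne1}V_a$. The moves are i.i.d., so $\mathbb P(|M-t_*|\le\omega)\gtrsim1$. Let $E_\ell$ be the event that $\ell$ is pivotal and $|M-t_*|\le\omega$. It depends only on the other leaf means $\theta_{-\ell}$, and $\sum_\ell\mathbb P(E_\ell)\gtrsim\lambda^d$.

Fix $0<x\le\omega/2$. Consider triples $(\ell,\theta_{-\ell},y)$ with $\theta_{-\ell}\in E_\ell$ and $y\in(x,2x]$. Let $Q$ be the measure on them given by counting measure on $\ell$, the prior on $\theta_{-\ell}$, and $h_{\min}\,dy$. Its mass satisfies $|Q|\ge c_1\lambda^dx$ for a constant $c_1>0$.

Each triple defines two instances $\theta^\pm$ by $\theta_\ell=M\pm y$. In $\theta^+$, every move other than $1$ is suboptimal by more than $x$. In $\theta^-$, move $1$ is. The leaf $\ell$ and the sign are almost surely determined by the instance. So the two images of $Q$ under $\theta^+$ and $\theta^-$ sum to at most the prior.

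**Step 3: Change of measure.** We use two standard facts. The KL divergence between the laws of a stopped run under two instances is the sum over leaves of the expected number of rollouts, under the first instance, times the divergence of one rollout (Kaufmann et al., 2016, proof of Lemma 1). Also, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2).

The instances $\theta^\pm$ differ at one leaf by at most $4x$, within a fixed compact subset of $(0,1)$. Hence, for $Q$-almost every triple,
$$\mathbb P(\hat A\ne1\mid\theta^+)+\mathbb P(\hat A=1\mid\theta^-)\ge\tfrac12\exp\big(-Cx^2\,\mathbb E[\tau\mid\theta^+]\big).\tag{13}$$

For (b), integrate (13) over $Q$. Jensen's inequality and $\int\mathbb E[\tau\mid\theta^+]\,dQ\le\mathbb E[\tau]$ give
$$\delta\ge\frac{|Q|}2\exp\Big(-\frac{Cx^2\,\mathbb E[\tau]}{|Q|}\Big).$$
Take $x=6\delta/(c_1\lambda^d)$, which is at most $\omega/2$ when $\delta\le c$ and $c$ is small. Then $|Q|\ge6\delta$, and $\mathbb E[\tau]\gtrsim|Q|/x^2\gtrsim\lambda^{2d}/\delta$.

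For (c), take $x=\varepsilon$, which is at most $\omega/2$ when $c\le c_0/2$. The left side of (13) is at most $2\delta$, so $\mathbb E[\tau\mid\theta^+]\gtrsim\varepsilon^{-2}\log(1/(4\delta))$. Integrating over $Q$ and using $\delta\le1/8$ gives $\mathbb E[\tau]\gtrsim\lambda^d\varepsilon^{-1}\log(1/\delta)$.

Combining each of these bounds with Step 1 proves (b) and (c). ∎
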